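# OPTIMAL REFINEMENT OPERATORS FOR θ-SUBSUMPTION: NONEXISTENCE AND EXPONENTIAL BRANCHING

Claude

*Autonomous unpublished manuscript*

▷ A downward refinement operator is *globally complete* if it derives every clause, up to equivalence, from the empty clause. It is *optimal* if it does so in exactly one way. Van der Laag and Nienhuys-Cheng proved that no operator for θ-subsumption is locally finite, proper, and complete between arbitrary clauses. We show that global completeness is already too much to ask, provided that a literal of the language can contain two variables. Hence no locally finite operator for such a language is optimal. We then restrict the search space to the reduced clauses with at most $m$ literals of bounded size. For the same languages, every globally complete operator on this space gives some clause $2^{\Omega(m)}$ refinements. Finally, for languages without function symbols or constants whose largest arity is two, we construct an optimal operator with $2^{O(m)}$ refinements per clause. For these languages the least possible branching is thus $2^{\Theta(m)}$, in a space of $m^{(1-o(1))m}$ clauses. ◁

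## 1. INTRODUCTION

### 1.1. Global Completeness and Optimality

A top-down learner starts with the empty clause $\square$ and repeatedly replaces a clause by specializations, which a refinement operator supplies. Van der Laag and Nienhuys-Cheng [4] call an operator *ideal* if it is locally finite, proper, and complete. They prove that ideal operators do not exist for unrestricted θ-subsumption, and they construct one for a finite space of reduced clauses.

Completeness asks for a derivation from any clause to any of its specializations. A learner that always starts at $\square$ needs only *global completeness*. For such a learner, Section 1.4 of [4] points to *optimal* operators, which generate nothing twice, and observes that none has been defined for θ-subsumption. That article excludes them under the extra assumption that every refinement step is a cover. We study the question without this assumption, so an operator may jump to any specialization.

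### 1.2. Nonexistence in Unrestricted Spaces

The counterexample in [4] shows that the specializations of a 2-cycle cannot all be derived *from that cycle*. A globally complete operator is free to reach them by another route. We therefore need an obstacle that lies on every route.

The path with two edges provides one. It has only finitely many nonequivalent generalizations, and infinitely many different steps are needed to leave them. It follows that every locally finite, globally complete operator generates an infinite chain of equivalent clauses (Theorem 3.1). This holds whenever a literal can contain two variables. In all other languages an ideal operator exists (Proposition 3.1).

### 1.3. Branching in Restricted Spaces

In the finite spaces of [4], an optimal operator exists trivially: let $\square$ refine to all other clauses. The question is how few refinements per clause suffice. Let $m$ be the bound on the number of literals, which also applies to the intermediate clauses of a derivation.

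Theorem 4.1 shows that some clause needs at least $2^{\lfloor m/2\rfloor}/(2m+16)$ refinements, again provided that a literal can contain two variables.

Theorem 5.1 shows that $2^{O(m)}$ refinements suffice if there are no function symbols or constants and the largest arity is two. This is the main construction of the article. Its principle is that a clause either has a short description or has very many generalizations. The two quantities balance up to a factor $2^{O(m)}$, so the clauses can be shared out among their generalizations. The theorem bounds the number of refinements and makes no claim about the time needed to compute them.

### 1.4. Related Work

Shapiro's operator for reduced clauses [11] was meant to be globally complete, but it is not (see [4, 9]). Niblett [9] argued that there is no natural way to define a complete operator that avoids nonreduced clauses. Theorem 3.1 applies to all locally finite operators, however they are defined.

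Riguzzi [10] showed that optimality is incompatible with completeness in the stronger sense of [4]. Badea and Stanciu [1] obtained a weak form of optimality below a bottom clause by changing the ordering. For expressive description logics, Lehmann and Hitzler [5] determined which properties of operators, global completeness among them, can be combined.

On function-free clauses, θ-subsumption is the homomorphism order, whose covers and finite obstruction sets were characterized by Nešetřil and Tardif [7]. Several of our ingredients are known from that area:

- the zigzag obstructions to a directed path;
- the fact that oriented paths of height three form a chain, whereas higher paths form a rich order [3, 8];
- retraction of a bipartite graph to a shortest path, and the encoding of graphs by rigid gadgets [2].

What we add is the consequence for global completeness and the two bounds on branching. We know of no earlier bounds of this kind for globally complete operators.

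## 2. NOTATION AND DEFINITIONS

### 2.1. Clauses

The language $\mathcal L$ has finitely many symbols. A clause is a finite set of literals, and alphabetical variants are identified.

- $C\succeq D$ means that $C\theta\subseteq D$ for some substitution $\theta$. We write $C\sim D$ if also $D\succeq C$, and $C\succ D$ otherwise.
- A clause is *reduced* if it is not equivalent to a proper subset. Equivalent reduced clauses are variants. Every clause $E$ has a *retraction*: a substitution $\theta$ such that $E\theta\subseteq E$ is reduced and $\theta$ fixes each literal of $E\theta$ [4, Lemma 4.2].
- $\mathcal C$ is the set of all clauses, and $\mathcal R$ is the set of reduced clauses.
- The *rsize* of a literal is its number of symbol occurrences minus its number of distinct variables. $\mathcal R_{k,m}$ consists of the reduced clauses with at most $m$ literals, each of rsize at most $k$. This is the space $\mathcal R^{newsize}$ of [4].

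### 2.2. Refinement Operators

Let $S$ be a set of clauses containing $\square$. An *operator* $\rho$ for $S$ assigns to each $C\in S$ a set $\rho(C)\subseteq\{D\in S\mid C\succeq D\}$. A *$\rho$-chain* is a sequence $C_0,C_1,\dots$ with $C_{i+1}\in\rho(C_i)$. A clause is *reachable* if it ends a $\rho$-chain from $\square$, possibly of length zero. The operator is

- *locally finite* if every $\rho(C)$ is finite and computable;
- *proper* if $D\in\rho(C)$ implies $C\succ D$;
- *complete* if, whenever $C\succ D$, some $\rho$-chain leads from $C$ to an equivalent of $D$;
- *globally complete* if every $D\in S$ is equivalent to a reachable clause;
- *optimal* if, for every $D\in S$, exactly one $\rho$-chain from $\square$ ends in an equivalent of $D$.

The *branching* of $\rho$ is $\max_C|\rho(C)|$. Our negative results never use computability.

### 2.3. Flat Clauses

We call $\mathcal L$ *polyadic* if some literal contains two variables. Then $\mathcal L$ has a predicate $p$ of arity $r\ge2$, or a unary predicate $p$ and a function symbol $g$ of arity $r\geq 2$. We fix one such choice and write $[X_1,\dots,X_r]$ for $\neg p(X_1,\dots,X_r)$ or $\neg p(g(X_1,\dots,X_r))$, respectively.

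- A clause is *flat* if all its literals have this form, with variables as the $X_i$.
- $[X,Y]$ denotes such a literal whose last $r-2$ positions hold new variables that occur nowhere else.

Suppose that $E$ subsumes a flat clause. A literal of $E$ that is not flat can occur only in the second kind of language, and it has the form $\neg p(Z)$. Since $Z$ is mapped to a compound term, it occurs in no flat literal of $E$. Thus **a reduced generalization of a flat clause is flat or equals $\{\neg p(Z)\}$**. The latter clause subsumes every nonempty flat clause.

## 3. NONEXISTENCE OF OPTIMAL REFINEMENT OPERATORS

### 3.1. A Nonexistence Condition

*Lemma 3.1. Let $\rho$ be globally complete for $S$, let $V$ be a clause, and let $D\in S$ satisfy $D\not\succeq V$. Then there are a reachable $C\succeq V$ and an $E\in\rho(C)$ with $E\succeq D$ and $E\not\succeq V$.*

PROOF. On a $\rho$-chain from $\square$ to an equivalent of $D$, let $E$ be the first clause that does not subsume $V$. Let $C$ be its predecessor. □

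### 3.2. Polyadic Languages

Let $\mathcal L$ be polyadic. For $n\geq 1$ we define

$$V=\{[X,Y],[Y,Z]\},$$
$$D_n=\{[U,X_1]\}\cup\{[X_i,Y_i]\mid 1\le i\le n\}\cup\{[X_{i+1},Y_i]\mid 1\le i<n\}\cup\{[Y_n,U']\}.$$

So $D_n$ is a zigzag path with $2n+1$ literals.

*Lemma 3.2. The generalizations of $V$ fall into at most four equivalence classes. Their reduced members have at most two literals.*

PROOF. Apart from $\square$ and $\{\neg p(Z)\}$, we need only consider nonempty flat clauses $E\succeq V$. Suppose that a variable of $E$ occurs in two different argument positions. It is then mapped to $Y$, and the positions are 1 and 2. Since $Y$ is the only repeated variable of $V$, we get $V\succeq E$. Otherwise, mapping every variable in position $i$ to $X_i$ shows that $E\sim\{[X_1,\dots,X_r]\}$. □

*Lemma 3.3. $D_n\not\succeq V$, but every proper subset of $D_n$ subsumes $V$. In particular, $D_n$ is reduced.*

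PROOF. A substitution into $V$ must map $X_1$ to $Y$, hence $Y_1$ to $Z$, hence $X_2$ to $Y$, and so on. It maps $Y_n$ to $Z$, which leaves no image for $[Y_n,U']$.

A connected component of a proper subset misses $[Y_n,U']$ or $[U,X_1]$. In the first case map $U,X_i,Y_i$ to $X,Y,Z$. In the second case map $X_i,Y_i,U'$ to $X,Y,Z$. □

*Theorem 3.1. Let $\mathcal L$ be polyadic, and let $S$ contain $\square$ and all $D_n$. If $\rho$ is locally finite and globally complete for $S$, then there is an infinite $\rho$-chain from $\square$ of distinct clauses, all but finitely many of which are equivalent to one another. Hence $\rho$ is neither proper nor optimal, and $\mathcal R$ has no locally finite, globally complete operator.*

PROOF. Let $N$ be the set of reachable clauses that subsume $V$. Suppose that $N$ is finite. Choose $n$ so that all clauses in $\bigcup_{C\in N}\rho(C)$ have fewer than $2n+1$ literals. By Lemma 3.1, one of them, $E$, satisfies $E\succeq D_n$ and $E\not\succeq V$. But $E$ is mapped to a proper subset of $D_n$, contradicting Lemma 3.3.

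So $N$ is infinite. Every $\rho$-chain from $\square$ to a member of $N$ stays in $N$. König's lemma gives an infinite $\rho$-chain from $\square$ of distinct members of $N$. By Lemma 3.2, at most three of its steps are proper. □

*Remark.* The theorem also holds for logical implication. Suppose that $C\models D$, where $D$ has only negative literals. The interpretation that makes all atoms true falsifies $D$, so $C$ has no positive literal. Now treat the variables of $D$ as new constants. The Herbrand interpretation consisting of the atoms of $D$ falsifies $D$, and hence an instance of $C$. Thus $C\succeq D$. So the two orderings give $V$ and $D_n$ the same generalizations, which is all that the proof uses.

### 3.3. Other Languages

*Proposition 3.1. If $\mathcal L$ is not polyadic, then $\mathcal C$ has an ideal operator.*

PROOF. The *depth* of a literal is its number of occurrences of function symbols and constants. Let $d(C)$ be the largest depth in $C$, with $d(\square)=0$. Each literal has at most one variable, so there are only finitely many connected clauses of bounded depth. Repeated components are redundant. Therefore

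$$\rho(C)=\{D\in\mathcal R\mid C\succ D,\ d(D)\le d(C)+1\}$$

is locally finite and proper.

Let $C\succ D$ and $e=d(D)$. If $e\le d(C)+1$, one step suffices. Otherwise take $L\in D$ of depth $e$. For $j<e$, form $L_j$ by keeping the outer $j$ function symbols of $L$ and replacing the remaining term by a new variable. Then

$$C\succ C\cup\{L_{d(C)+1}\}\succ\dots\succ C\cup\{L_{e-1}\}\succ D.$$

Each step is proper because it raises the depth, and it raises it by one. Reducing the clauses after $C$ gives a $\rho$-chain. □

## 4. RESTRICTING THE SEARCH SPACE: A LOWER BOUND

*Theorem 4.1. Let $\mathcal L$ be polyadic, $k\ge2$, and $m\ge6$. Every globally complete operator for $\mathcal R_{k,m}$ has branching at least $2^{\lfloor m/2\rfloor}/(2m+16)$. If $r\ge3$, then some clause with at most two literals has at least $(r-1)^{m-4}/4$ refinements.*

### 4.1. Paths of Height Three

The following two facts are standard. We include their proofs.

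*Lemma 4.1. Let $G$ be a bipartite graph, and let each of the vertex sets $A_1,A_2$ lie within one side. Let $z_0,\dots,z_\ell$ be a shortest path from $A_1$ to $A_2$, where $\ell\ge1$. Then some map from $G$ onto this path preserves edges and sides and sends $A_1$ to $z_0$ and $A_2$ to $z_\ell$.*

PROOF. Map a vertex at distance $i<\ell$ from $A_1$ to $z_i$. Map every other vertex to whichever of $z_{\ell-1},z_\ell$ is on its side. □

*Lemma 4.2. If $r=2$, at most $4+m/2$ clauses of $\mathcal R_{k,m}$ subsume $D_1$.*

PROOF. At most four of them subsume $V$. Let $E$ be any other. It is flat, and its map into the directed path $D_1$ gives its variables levels $0,\dots,3$. Let $G$ be the bipartite graph on levels 1 and 2. Let $A_1$ consist of the variables adjacent to level 0, and $A_2$ of those adjacent to level 3.

Suppose that no path of $G$ joins $A_1$ to $A_2$. Map level 0 to $X$ and level 3 to $Z$. Map levels 1 and 2 to $Y$ and $Z$ in the components of $G$ that meet $A_1$, and to $X$ and $Y$ elsewhere. This shows $E\succeq V$, a contradiction.

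So there is a shortest such path, of some length $2n-1$. It extends to a copy of $D_n$ in $E$, whence $n\le m/2$. Lemma 4.1 gives $E\succeq D_n$, with levels 0 and 3 mapped to $U$ and $U'$. Hence $E=D_n$. □

### 4.2. Clauses That Must Be Reached in One Jump

PROOF OF THEOREM 4.1. *Case $r=2$.* Put $j=\lfloor m/2\rfloor-2$. For $w\in\{1,3\}^j$, let $T_w$ be the path with $2j+4$ literals whose successive variables have levels

$$0,\,1,\,2,\,w_1,\,2,\,w_2,\,2,\,\dots,\,w_j,\,2,\,3,\,4.$$

Each literal $[X,Y]$ has $Y$ one level above $X$. Substitutions preserve level differences along a path, so $T_w\not\succeq D_1$. A substitution from $T_w$ to $T_{w'}$ maps the first end to the first end and the last to the last. The paths have equal length, so $w=w'$. Thus the $2^j$ clauses $T_w$ are pairwise nonequivalent.

Let $E\in\mathcal R_{k,m}$ satisfy $E\succeq T_w$ and $E\not\succeq D_1$. Then $E$ is flat and inherits levels from $T_w$. Some component contains levels 0 and 4, since otherwise $E\succeq D_1$. A path between these levels has even length at most $m$, hence at most $2j+4$. It is mapped to a walk from one end of $T_w$ to the other, so it is a copy of $T_w$. Therefore $E\sim T_w$.

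By Lemma 3.1, each $T_w$ is equivalent to a one-step refinement of a generalization of $D_1$. By Lemma 4.2, one of these generalizations has at least $2^j/(4+m/2)$ refinements, as claimed.

*Case $r\ge3$.* Let $w_2,\dots,w_{m-2}\in\{1,\dots,r\}$ satisfy $w_2\ne1$, $w_{m-2}\ne2$, and $w_i\ne w_{i+1}$. There are at least $(r-1)^{m-4}$ such words. Let $T_w=\{L_1,\dots,L_m\}$ be flat, with distinct variables except for these identifications:

- position 2 of $L_1$ with position 1 of $L_2$;
- position $w_i$ of $L_i$ with position $w_i$ of $L_{i+1}$, for $2\le i\le m-2$;
- position 2 of $L_{m-1}$ with position 1 of $L_m$.

The two ends of this chain can be told apart, so different words give different clauses.

The two literals of $V$ differ in every position. A substitution from $T_w$ into $V$ maps $L_2$ to the second literal, and therefore also $L_3,\dots,L_{m-1}$. But $L_{m-1}$ must go to the first literal. Hence $T_w\not\succeq V$.

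A segment of the chain that misses $L_m$ does subsume $V$: map $L_1$ to the first literal and the rest to the second. The same holds symmetrically for a segment that misses $L_1$. So every proper subset of $T_w$ subsumes $V$, and $T_w$ is reduced.

Let $E\in\mathcal R_{k,m}$ satisfy $E\succeq T_w$ and $E\not\succeq V$. Then $E$ is flat, and some component of $E$ is mapped onto $T_w$. Since $|E|\le m$, the clause $E$ is connected and is mapped bijectively on literals. Its literals can share variables only where their images do, and connectedness forces all these identifications. Thus $E=T_w$.

Lemmas 3.1 and 3.2 now give the second bound of the theorem. For $m\ge6$ it implies the first. □

## 5. AN OPTIMAL OPERATOR WITH EXPONENTIAL BRANCHING

In this section $\mathcal L$ has no function symbols or constants, and its largest arity is two. For $k\ge2$ the space $\mathcal R_{k,m}$ then consists of all reduced clauses with at most $m$ literals, and we denote it by $\mathcal R_m$. Implied constants depend only on $\mathcal L$. We take $m$ large and put

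$$\lambda=m/\ln^2m.$$

*Theorem 5.1. Let $\mathcal L$ have no function symbols or constants, and let its largest arity be two. Then $\mathcal R_m$ has a proper, optimal operator with branching $2^{O(m)}$.*

We shall divide clauses into tame and wild ones. There are few tame reduced clauses (Section 5.2). Every wild clause is assigned a simple generalization $W$, called a frame (Section 5.3). At most $2^{O(m)}\lambda^{m-|W|}$ clauses are assigned to $W$ (Section 5.4), whereas $W$ has at least $2^{-O(m)}\lambda^{m-|W|}$ proper generalizations (Section 5.5).

### 5.1. Ports and Places

We view a clause as a multigraph. Its vertices are the variables, its edges are the binary literals, and unary literals are attached to vertices. The words path, cycle, tree, and connected refer to this multigraph, with directions ignored. Loops and pairs of parallel edges count as cycles. A nullary literal forms a component of its own.

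- A *relation* is a predicate together with a sign. A *port* is a relation together with one of its argument positions. A variable *has* the ports at which it occurs.
- The multigraph $\Gamma$ has the relations as vertices. It has one edge for each pair of distinct ports $\alpha,\beta$ that are not both unary, joining their relations. Traversed from $\alpha$ to $\beta$, this edge is written $\langle\alpha,\beta\rangle$. By $\langle\alpha,\alpha\rangle$ we mean the empty walk.
- Let $L$ and $M$ be literals, not both unary. A *link* from $L$ to $M$ is a pair of occurrences of one variable, at a port $\alpha$ in $L$ and at a port $\beta$ in $M$. Its *value* is $\langle\alpha,\beta\rangle$.
- A *tour* is a possibly empty sequence of links, each starting at the literal where the previous one ends. Its value is the concatenation of their values, with adjacent pairs $\langle\alpha,\beta\rangle\langle\beta,\alpha\rangle$ cancelled.
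- A clause is *twisted* if some closed tour has a nonempty value. It is *wild* if the tours from some one literal take at least four values, and *tame* otherwise.

Substitutions preserve tours and their values. Hence specializations of twisted clauses are twisted, and specializations of wild clauses are wild. A twisted clause is wild, because the powers of a nonempty closed value are all different.

Consider a connected, untwisted clause with a binary literal $L_0$. Every literal $M$ can be reached from $L_0$ by a tour, and all such tours have the same value. We call this value the *place* of $M$. The places form a subtree of the universal covering tree of $\Gamma$. Literals in one place have the same relation, and links within a place have empty value. All links from one place to a given adjacent place have the same value. The clause is wild exactly when it has at least four places.

*Example.* In $D_n$, the first literal, the zigzag, and the last literal form three places, so $D_n$ is tame. A directed path with four edges has four places and is wild. The clause $\{\neg p(X,X)\}$ is twisted.

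A variable is *crowded* if it has three different ports $\alpha,\beta,\gamma$, of which $\alpha$ and $\beta$ are binary. The value $\langle\gamma,\alpha\rangle\langle\alpha,\beta\rangle\langle\beta,\gamma\rangle$ then shows that the clause is twisted.

*Lemma 5.1. If a connected, twisted clause has no crowded variable, then each of its spanning trees has a twisted fundamental cycle. In particular, a tree without crowded variables is untwisted.*

PROOF. Fix a binary port $\sigma_X$ of each variable $X$. In a link through $X$ with ports $\alpha\neq\beta$, one of the two is $\sigma_X$. So every link through $X$ has value $\langle\alpha,\sigma_X\rangle\langle\sigma_X,\beta\rangle$.

If an edge has $X$ at port $\alpha$ and $Y$ at port $\alpha'$, give it the weight $\langle\sigma_X,\alpha\rangle\langle\alpha',\sigma_Y\rangle$ in the direction from $X$ to $Y$. The value of a closed tour is conjugate to the product of the weights along the closed walk that it follows. If this product is empty for all fundamental cycles, it is empty for all closed walks. □

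### 5.2. Tame Clauses

*Lemma 5.2. A reduced tame clause has no cycle. Hence $\mathcal R_m$ contains $2^{O(m)}$ tame clauses.*

PROOF. Let $C$ be a component with a binary literal. It is reduced and untwisted, and its at most three places form a path. If there are three places, call the middle one *central*. It is binary, since otherwise a tour between the outer places would pass through a crowded variable. If there are fewer places, call any one binary place central.

The central literals form a bipartite graph $G$, whose sides are given by their two ports. For each outer place $i$, let $A_i$ be the set of variables that it shares with $G$. These variables all have one and the same port in $G$, and one and the same port in place $i$. Within a place, each variable has only one port. The outer places share no variable outside $G$, because every variable occurs in a binary literal and there are no links between outer places.

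We map $G$ onto a path in $G$, sending each $A_i$ to a single member $a_i\in A_i$. If there are two outer places and $A_1\cap A_2=\emptyset$, we use Lemma 4.1. Otherwise we map $G$ onto one edge containing a variable that lies in every $A_i$. We extend the map by sending all literals of place $i$ to one literal of that place containing $a_i$.

The image is a tree contained in $C$. Since $C$ is reduced, it equals $C$. The count follows because there are $2^{O(m)}$ plane forests of size $O(m)$ with labels from a fixed set. □

### 5.3. Frames

An *end literal* of a tree is a literal that shares only one variable with the other literals. A *frame* is a clause of one of the following three kinds.

- A *ring* is a twisted cycle without unary literals.
- A *line* is an untwisted tree $\{L_1,\dots,L_\ell\}$ in which exactly the consecutive literals share a variable. It has exactly four places, and each of $L_1,L_\ell$ is alone in its place.
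- A *spider* is an untwisted tree with exactly four places. One place, the *body*, is a tree of binary literals. Each other place consists of one end literal attached to the body.

A *spine* of a clause $D$ is a possibly empty tree of binary literals of $D$ that is a union of at most four shortest paths of $D$ starting at one variable.

*Lemma 5.3. A wild tree without crowded variables contains a frame.*

PROOF. Let $W$ be a minimal wild subset. It is a tree, and it is untwisted by Lemma 5.1. If $W$ has just one binary literal, then it has three unary literals besides, and it is a spider.

Otherwise, deleting any end literal leaves a tame tree with a binary literal. So $W$ has exactly four places, and each end literal is alone in its place. Not all literals are end literals, for then they would share one crowded variable. Hence there are two or three end literals. With two, $W$ is a line. With three, the remaining literals form a tree in the fourth place, and $W$ is a spider. □

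*Lemma 5.4. Every wild clause $D$ has a spine $K$ and a frame $W\succeq D$ with $|W|\le|K|+6$.*

PROOF. Suppose first that $D$ has a crowded variable, with ports $\alpha,\beta,\gamma$ as above. Form a tree from the following six literals:

- two that have $X_1$ and $X_2$, respectively, at port $\alpha$, and $Y$ as their other argument;
- two that have $X_2$ and $X_3$, respectively, at port $\beta$, and $Z$ as their other argument;
- two that have $X_1$ and $X_3$, respectively, at port $\gamma$, with new other arguments if $\gamma$ is binary.

This tree subsumes $D$ and has no crowded variable. It is wild because it has a tour of value $\langle\gamma,\alpha\rangle\langle\alpha,\beta\rangle\langle\beta,\gamma\rangle$. Apply Lemma 5.3, and let $K$ be empty.

Now suppose that no variable is crowded. Take a breadth-first spanning tree of a wild component. If the component is twisted, Lemma 5.1 gives a fundamental cycle that is a ring. It is contained in two paths from the root together with one more literal. These two paths form $K$.

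If the component is untwisted, choose four literals in different places, at least one of them binary. Let $K$ be the union of the tree paths from the root to their first arguments. Add to $K$ a copy of each chosen literal, with its second argument, if any, replaced by a new variable. The result is a wild tree that subsumes $D$ and has no crowded variable. Apply Lemma 5.3. □

### 5.4. Counting Clauses with a Long Spine

*Lemma 5.5. For every integer $h$, at most $2^{O(m)}\lambda^{m-h}$ clauses with at most $m$ literals have a spine with at least $h$ literals.*

PROOF. We first show that there are at most $2^{O(a)}\lambda^a$ connected clauses with $a\le m$ literals. We may assume that $a$ is large, so that $\mu=a/\ln^2a$ satisfies $\sqrt a\le\mu\le\lambda$.

Suppose that there are $v\le a+1$ variables. A spanning tree can be chosen in $2^{O(a)}$ ways. The other $d=a-v+1$ literals are chosen from $O(v^2)$ candidates. Since $\binom{M}{d}\le(eM/d)^d$ and $(a/d)^d\le e^a$ for $d\geq 1$, there are at most $2^{O(a)}(v^2/a)^d$ choices.

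Write $v=\xi a/\ln a$, so that $v^2/a=\xi^2\mu$. If $\xi\le1$, then $(\xi^2\mu)^d\le\mu^a$. If $\xi>1$, then $\mu^{-v}\le e^{-\xi a/2}$ gives

$$(\xi^2\mu)^d\le\mu^{a+1}\bigl(\xi^2e^{-\xi/2}\bigr)^a\le3^a\mu^{a+1}.$$

Summing over $v$ proves the claim for connected clauses.

Now let $D$ have a spine $K$ with $|K|\geq h$. The *depth* of a variable here is its distance in $D$ from the root of $K$. A variable of $K$ is determined by its depth and by one of the four paths that contains it.

In each component of $D\setminus K$ that meets $K$, select a variable and call its depth the *offset* of the component. Give the other components offset 0. List all components in order of nondecreasing offset. Then $D$ is determined by:

1. the rooted tree $K$ with its paths;
2. the sequence of component sizes and the sequence of offsets;
3. the components, each up to renaming;
4. the selected variables and, for each edge in a component that meets $K$, the difference $-1$, $0$, or $1$ between the depths of its arguments;
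5. for each variable of a component, whether it belongs to $K$, and if so a path of $K$ containing it.

Indeed, items 2 and 4 give the depths of all shared variables, and item 5 then locates them in $K$.

The offsets form a nondecreasing sequence of at most $m$ numbers from $\{0,\dots,m\}$. So each item except the third has $2^{O(m)}$ possibilities. The component sizes sum to at most $m-h$, so the third has at most $2^{O(m)}\lambda^{m-h}$. □

### 5.5. Generalizations of a Frame

*Lemma 5.6. Every frame $W$ has at least $2^{-O(m)}\lambda^{m-|W|}$ proper generalizations in $\mathcal R_m$.*

PROOF. Put $n=\lceil m/\ln m\rceil$ and $N=m-|W|-12n-51$. Note that $\lambda^{12n+51}=2^{O(m)}$. If $N\le0$, the single generalization $\square$ suffices, so let $N>0$. We cut $W$ at one variable and insert a bipartite graph with $N$ freely chosen edges, in such a way that reduction cannot remove them.

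*Step 1: the graph.* Let $H$ be a set of $N$ pairs $(i,j)$ with $1\le i,j\le n$ and $i\ne j$. The graph $G_H$ has levels $0,\dots,10$. It has the vertex $s$ on level 0 and the vertex $t$ on level 10. It has $f_0,\dots,f_n$ on level 3, $x_1,\dots,x_n$ on level 4, $y_1,\dots,y_n$ on level 5, and $g_0,\dots,g_n$ on level 6. Its edges are:

- the two *zigzags* $f_0x_1f_1\cdots x_nf_n$ and $g_0y_1g_1\cdots y_ng_n$;
- the edges $x_iy_i$ for all $i$, and $x_iy_j$ for $(i,j)\in H$;
- for each $i$, a path of length 3 from $s$ to $f_i$ and a path of length 4 from $g_i$ to $t$, with new inner vertices on the intermediate levels.

We *mark* four vertices: the level-1 vertex on the path to $f_0$, the vertex $f_n$, the level-7 vertex on the path from $g_0$, and the level-9 vertex on the path from $g_n$. They lie on four different odd levels.

Call a path of length 10 from $s$ to $t$ *rising*. Every vertex lies on a rising path. The graph has $12n+7+N$ edges.

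*Step 2: the clause.* If $W$ is a ring, choose a variable $v$ with two different ports $\alpha,\beta$. If $W$ is a line, at least three links between consecutive literals have nonempty value. So we can choose such a variable $v$ shared by $L_i$ and $L_{i+1}$ with $2\le i\le\ell-2$. In both cases $\alpha$ and $\beta$ are binary. Form $W'$ by renaming the two occurrences of $v$ to $s$ and $t$. Turn each edge of $G_H$ into a literal whose even-level vertex is at port $\beta$ if its odd-level vertex is marked, and at port $\alpha$ otherwise.

If $W$ is a spider, let $v$ be the median in the body of the three variables where the end literals are attached. Let $\alpha$ be the port of $v$ in the body. A *leg* consists of an end literal and the path from $v$ to its point of attachment. Let $W'$ consist of the three legs, with $v$ renamed to $s$, $t$, and $u$, respectively. Join $u$ to each marked vertex of $G_H$ by a new path of length 11. The graph stays bipartite, with $u$ on the even side. Turn each of its edges into a literal whose even vertex is at port $\alpha$.

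Call the new literals the *gadget*, and call $s,t$ and, if present, $u$ the *terminals*. Let $E_H$ be the union of $W'$ and the gadget. Then $|E_H|\le m$. Moreover $E_H\succeq W$: map all even vertices to $v$, and each odd vertex to the other argument of a fixed literal that has $v$ at the port concerned.

*Step 3: what reduction must keep.* Let *good* mean twisted if $W$ is a ring, and wild otherwise. We claim:

> A subset of $E_H$ is good if and only if it contains $W'$ and its gadget literals connect all terminals.

Let $W$ be a ring. Then $E_H$ has no crowded variable, so a twisted subset contains a twisted cycle by Lemma 5.1. The gadget subsumes a tree of two literals and is therefore untwisted. So the cycle consists of $W'$ and a gadget path from $s$ to $t$. Conversely, consider a tour that crosses the gadget along such a path. Its links at odd vertices are empty, and its links at even vertices cancel down to the original link through $v$. So the tour around the new cycle has the same nonempty value as the tour around $W$.

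Let $W$ be a line or a spider. Then $E_H$ is connected and untwisted, and it inherits its four places from $W$. Each end literal of $W$ is still alone in its place. A wild subset must have all these literals in one component. This forces it to contain $W'$ and to connect the terminals. Conversely, such a subset has all four places in one component. This proves the claim.

*Step 4: rigidity.* Let $\theta$ be a retraction of $E_H$. The image $E_H\theta$ is good, so it contains $W'$. Thus $\theta$ fixes $W'$ and the terminals.

We show that $\theta$ maps each rising path $Q$ onto a rising path. For a spider this holds because the rising paths are the shortest paths from $s$ to $t$ in $E_H$. For a ring or a line, $W'\cup Q$ is good, and hence so is its image $W'\cup Q\theta$. By Step 3, the at most ten literals of $Q\theta$ contain a gadget path from $s$ to $t$, so they form a rising path. Consequently $\theta$ maps $G_H$ into itself and preserves levels.

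It also maps marked vertices to marked vertices. For a ring or a line, marked and unmarked odd vertices have different ports. For a spider, the marked vertices are the only vertices of $G_H$ within distance 11 of $u$.

Since the four marks lie on different levels, $\theta$ fixes them. Following the paths on which they lie, we see that it fixes $f_0,f_n,g_0,g_n$. Each zigzag is mapped into itself with both ends fixed, and is therefore fixed pointwise. So $E_H\theta$ contains both zigzags and all edges between them.

*Step 5: counting.* The clause $E_H\theta$ belongs to $\mathcal R_m$ and subsumes $W$. Even up to renaming it determines $H$, once we specify the literals of the zigzags and the variables $f_0,g_0$. So one clause arises from at most $2^m(2m)^2$ sets $H$. The number of sets $H$ is

$$\binom{n^2-n}{N}\ge\Bigl(\frac{n^2}{2m}\Bigr)^N\ge(\lambda/2)^N\ge2^{-O(m)}\lambda^{m-|W|}.$$

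At most one of the resulting clauses is equivalent to $W$, and we can replace it by $\square$. □

### 5.6. The Operator

PROOF OF THEOREM 5.1. We give every nonempty $D\in\mathcal R_m$ a *parent* in $\mathcal R_m$ that properly subsumes it. If $D$ is tame, its parent is $\square$. By Lemma 5.2, this concerns $2^{O(m)}$ clauses.

Assign to each wild $D$ a frame as in Lemma 5.4. Every clause assigned to $W$ has a spine with at least $|W|-6$ literals. By Lemma 5.5, there are at most $2^{O(m)}\lambda^{m-|W|}$ such clauses. Any proper generalization of $W$ properly subsumes all of them.

Distribute these clauses as evenly as possible over the proper generalizations of $W$ in $\mathcal R_m$. By Lemma 5.6, each generalization becomes the parent of $2^{O(m)}$ of them. The frames used are trees or cycles with at most $m+6$ literals, so there are $2^{O(m)}$ frames. In total, each clause is the parent of $2^{O(m)}$ clauses.

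Let $\rho(C)$ be the set of clauses whose parent is $C$. This operator is proper. Since $\mathcal R_m$ is finite, following parents leads from every clause to $\square$. The reversed sequence is the only $\rho$-chain from $\square$ to that clause. Hence $\rho$ is optimal. □

*Corollary 5.1. For the languages of Theorem 5.1, the least branching of a globally complete operator for $\mathcal R_m$ is $2^{\Theta(m)}$, and so is the least branching of an optimal operator. The size of $\mathcal R_m$ is $(m/\ln^2m)^m$ up to a factor $2^{O(m)}$.*

PROOF. The first statement combines Theorems 4.1 and 5.1. For the second, use Lemma 5.5 with $h=0$, and Lemma 5.6 with the ring $\{\neg p(X,X)\}$. □

## 6. CONCLUSIONS

The nonexistence theorem of [4] for downward refinement remains true when completeness is weakened to global completeness, and it holds exactly for the polyadic languages. For these languages, locally finite optimal operators are excluded without any assumption about covers. Restricting the space as in [4] restores existence, but forces branching that is exponential in the number of literals. For languages of largest arity two without function symbols or constants, this lower bound is tight up to the constant in the exponent. We do not know whether branching $2^{O(m)}$ also suffices with higher arities, constants, or function symbols.

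## REFERENCES

1. Badea, L. and Stanciu, M., Refinement Operators Can Be (Weakly) Perfect, in: *Proc. ILP-99, Lecture Notes in Artificial Intelligence*, Vol. 1634, Springer-Verlag, 1999, pp. 21–32.
2. Hell, P. and Nešetřil, J., *Graphs and Homomorphisms*, Oxford University Press, 2004.
3. Hubička, J. and Nešetřil, J., Finite Paths Are Universal, *Order* 22:21–40 (2005).
4. van der Laag, P. R. J. and Nienhuys-Cheng, S. H., Completeness and Properness of Refinement Operators in Inductive Logic Programming, *J. Logic Programming* 34:201–225 (1998).
5. Lehmann, J. and Hitzler, P., Foundations of Refinement Operators for Description Logics, in: *Proc. ILP 2007, Lecture Notes in Computer Science*, Vol. 4894, Springer-Verlag, pp. 161–174.
6. Nienhuys-Cheng, S. H. and de Wolf, R., *Foundations of Inductive Logic Programming*, Springer-Verlag, 1997.
7. Nešetřil, J. and Tardif, C., Duality Theorems for Finite Structures (Characterising Gaps and Good Characterisations), *J. Combin. Theory Ser. B* 80:80–97 (2000).
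8. Nešetřil, J. and Zhu, X., Path Homomorphisms, *Math. Proc. Cambridge Philos. Soc.* 120:207–220 (1996).
9. Niblett, T., A Note on Refinement Operators, in: *Proc. ECML-93, Lecture Notes in Artificial Intelligence*, Vol. 667, Springer-Verlag, 1993, pp. 329–335.
10. Riguzzi, F., Two Results Regarding Refinement Operators, University of Ferrara, 2005.
11. Shapiro, E. Y., Inductive Inference of Theories from Facts, Technical Report 192, Department of Computer Science, Yale University, 1981.
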